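# Private Reinforcement Learning without Composition over the Horizon: Optimal PAC and Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A private agent must protect each user's whole trajectory, and a trajectory of length $H$ touches $H$ of the agent's statistics. Existing algorithms add more noise for this reason. We show that this cost can be avoided. For episodic MDPs with $S$ states and $A$ actions, we give a polynomial-time algorithm that satisfies $(\varepsilon,\delta)$-joint differential privacy (JDP). Its regret is $\tilde O(\sqrt{SAH^3T}+SAH^2/\varepsilon)$ for every number of episodes $T$, and its PAC sample complexity is $\tilde O(SAH^3/\alpha^2+SAH^2/(\alpha\varepsilon))$. The best previous privacy term in the regret was $S^2AH^3/\varepsilon$, proved for $\delta=0$. Both of our bounds are optimal in all parameters, up to logarithms, among agents whose deterministic policies can be published. They are optimal among all JDP agents when $A$ is bounded.

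## 1 Introduction

When each episode of reinforcement learning (RL) is an interaction with a person, the agent's later behavior can expose that person's states and rewards. Vietri, Balle, Krishnamurthy and Wu [VBKW20] formalized protection against this leak through joint differential privacy [KPRU14]. They showed that it costs only an additive term in the regret. Their upper bound on this term was $S^2AH^3/\varepsilon$, their stated lower bound was $SAH/\varepsilon$, and they asked for the gap to be closed. Qiao and Wang [QW23] later made the leading term optimal, but the privacy term stayed the same.

Two obstacles stand in the way. Releasing a transition model requires $S$ noisy numbers for each state-action pair. Moreover, each user affects $H$ visit counts, so even Gaussian counters need noise of order $\sqrt H/\varepsilon$. The second obstacle looks inherent in protecting whole trajectories. We ask whether it is, and find that it is not. Up to logarithms, the price of privacy is that of a bandit with $SAH$ arms and rewards in $[0,H]$, in which each user touches a single arm.

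**Overview of our results.** We present an $(\varepsilon,\delta)$-JDP algorithm, `PTRACK`, with sample complexity and regret

$$\tilde O\left(\frac{SAH^3}{\alpha^2}+\frac{SAH^2}{\alpha\varepsilon}\right)\qquad\text{and}\qquad \tilde O\left(\sqrt{SAH^3T}+\frac{SAH^2}{\varepsilon}\right).$$

There are no further terms, and $1/\delta$ enters only through its logarithm. For constant $\varepsilon$, privacy therefore costs only logarithmic factors at every sample size.

Like the algorithms of [VBKW20, QW23], `PTRACK` is *billboard-private*: its whole sequence of deterministic policies is differentially private. For this class we prove that both privacy terms are necessary. Together with the non-private lower bound of [DMKV21], this determines the minimax regret of the class:

$$\tilde\Theta\left(\min\left\{HT,\ \sqrt{SAH^3T}+SAH^2/\varepsilon\right\}\right).$$

For general JDP agents we prove the same lower bounds without the factor $A$ in the privacy term. This settles their minimax rates when $A$ is bounded.

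The algorithm releases no model. It tracks how a decreasing optimistic value function changes, with noise proportional to the Hellinger dispersion of each change. An entropy argument shows that this noise costs little regret. A deterministic inequality for monotone sequences shows that it keeps each user's total privacy loss small.

### 1.1 Related Work

The algorithms of [VBKW20, CZ22, QW23] privatize visit and transition counts, and all have privacy term $S^2AH^3/\varepsilon$. They satisfy pure JDP, whereas ours needs $\delta>0$. Local privacy [GPPP21, Ric26] and general function approximation [HZ26] have also been studied.

Luu [Luu26] showed that a JDP agent can exploit the secrecy of each user's own action. This refutes the linear dependence on $A$ in the lower bounds of [VBKW20], and it is why we distinguish two classes of agents. We do not use those lower bounds. Our proofs change one user at a time, as in Luu's bound for bandits with visible arms.

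Without privacy, Zhang, Chen, Lee and Du [ZCLD24] first obtained regret $\tilde O(\sqrt{SAH^3T})$ for all $T$. The case $\varepsilon=1$ of our result gives a different proof, with more logarithmic factors. It also bounds the number of suboptimal episodes without the $S^2$ term of [DLWB19].

Several of our ingredients are known:

- reference value functions [SWW+18, ZZJ20] and total-variance arguments [AOM17];
- dyadic aggregation [DNPR10, CSS11];
- retiring users whose individual privacy budget is spent [FZ21];
- adding noise to keep adaptive queries statistically valid [DFH+15, FS18].

To our knowledge, the Hellinger calibration and its analysis (Lemmas 9 and 14) are new.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has $S$ states, $A$ actions, horizon $H$ and initial distribution $p_0$. We write $x=(s,a,h)$ and $d=SAH$. Playing $x$ yields an *outcome* $\omega=(r,s')\sim P_x$, where $r\in[0,1]$ is the reward and $s'$ the next state. We write $P_xf$ for the mean of $f(\omega)$. For $f\ge0$, define

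$$\mathrm{Hel}_x(f)=P_x\big(\sqrt f-\sqrt{P_xf}\big)^2 .$$

Before episode $i\in[T]$, the agent fixes a deterministic policy $\pi_i$. Let $\rho^\pi$ be the expected total reward of $\pi$, and let $\rho^*=\max_\pi\rho^\pi$. The regret is $\mathrm{Regret}(T)=\sum_i(\rho^*-\rho^{\pi_i})$. An episode is *$\alpha$-suboptimal* if $\rho^*-\rho^{\pi_i}>\alpha$. A PAC bound is a high-probability bound on the number of such episodes.

### 2.2 Privacy in RL

As in [VBKW20], a user is a tree that specifies an initial state and the responses to every sequence of actions. Two user sequences are *$i$-neighbors* if they differ only in user $i$. Privacy must hold for arbitrary trees. For utility, the users are drawn independently from the MDP.

**Definition 1.** An agent is *$(\varepsilon,\delta)$-JDP* if, for all $i$ and all $i$-neighbors $U,U'$,

$$\Pr\nolimits_U[F]\le e^\varepsilon\Pr\nolimits_{U'}[F]+\delta$$

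for every event $F$ determined by the final policy and the actions given to users other than $i$. It is *$(\varepsilon,\delta)$-billboard-private* if this holds for every event determined by $\pi_1,\dots,\pi_T$ and the final policy.

A user's actions are a function of her tree and her policy, so billboard privacy implies JDP [HHR+16]. Throughout, $\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1)$.

### 2.3 Counting Mechanism and Concentration

Let $L=\lceil C_0\ln(2dT/(\beta\delta))\rceil$ for a large absolute constant $C_0$. A number is *negligible* if it is at most $(dTL)^Ce^{-L/C}$ for an absolute constant $C$ that does not depend on $C_0$. An event is *rare* if its probability is negligible. We choose $C_0$ last. Thus $L$ exceeds every absolute constant below, and every negligible number we encounter is less than $\min\{\beta,\delta\}$.

For an integer $u\ge1$, let $u^-$ be $u$ with its lowest binary one removed. The *block* of $u$ is the dyadic interval $(u^-,u]$. Put $\mathrm{pre}(t)=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}$. The blocks of $\mathrm{pre}(t)$ tile $(0,t]$, and none is shorter than the block of $t$. Distinct blocks of equal length are disjoint. At most $L$ lengths occur in this paper.

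A *counter of scale $s$* [DNPR10, CSS11] reads a stream of numbers. After item $u$, it releases the sum over the block of $u$ plus $N(0,s^2)$ noise. It estimates the $t$-th prefix sum by adding the releases indexed by $\mathrm{pre}(t)$. An error above $Ls$ is rare. If two streams are at $\ell_1$ distance $D$, their vectors of block sums are at squared $\ell_2$ distance at most $LD^2$.

For adapted variables $X_i\in[-1,1]$ and fixed $\lambda\in(0,1]$, with probability at least $1-2e^{-L}$,

$$\Big|\sum_{i\le k}(X_i-\mathbb E_{i-1}X_i)\Big|\le\lambda\sum_{i\le k}\mathbb E_{i-1}X_i^2+L/\lambda\quad\text{for all }k. \tag{1}$$

This follows from Ville's inequality and the bound $e^y\le1+y+y^2$ on $[-1,1]$. We also use a variant of Gaussian composition [BS16], proved in Appendix A.

**Lemma 1.** Let $\mathbb P,\mathbb Q$ be laws of a finite sequence $(W,Y_1,Y_2,\dots)$ that agree on $W$. Suppose that, given the past, $Y_q$ is Gaussian with the same variance $s_q^2$ under both laws, and that the two means differ by $s_q\vartheta_q$. Put $\Xi=\sum_q\vartheta_q^2$. Let $\xi\in(0,1]$, and let $E\supseteq\{\Xi>\xi\}$ be rare under $\mathbb Q$.

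Then $E$ is rare under $\mathbb P$. Moreover, with $\eta=\xi/2+\sqrt{2\xi L}$ and a negligible $\gamma$, every event $F$ satisfies

$$\mathbb P(F)\le e^\eta(\mathbb Q(F)+\gamma),\qquad \mathbb Q(F)\le e^\eta(\mathbb P(F)+\gamma).$$

## 3 The `PTRACK` Algorithm

The algorithm divides all rewards by $H$, so that values lie in $[0,1]$. It takes a parameter $\kappa\in(0,\varepsilon]$ and sets $\sigma=\lceil L^{15}/\kappa\rceil$.

A *round* consists of two episodes with the same policy. Its first user is a *scout* and its second is a *donor*. Phase $j=0,1,\dots$ has $2^j$ rounds, and the run ends after $T$ episodes. Within a phase, rounds are numbered $t=1,2,\dots$.

Round $t$ computes $Q^t$, sets $V^t_h(s)=\max_aQ^t(s,a,h)$ with $V^t_{H+1}=0$, and plays greedily. The reference $Q^0$ is the last function of the previous phase. In the first phase, $Q^0(s,a,h)=(H-h+1)/H$. For an outcome $\omega=(r,s')$ of $x=(s,a,h)$, define

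$$y^t(\omega)=r+V^t_{h+1}(s'),\qquad \zeta(\omega)=y^0(\omega)-V^0_h(s),\qquad f_u=y^{u^-}-y^u .$$

The functions $Q^t$ will be nonnegative and nonincreasing in $t$. Hence $|\zeta|\le1$, $f_u\in[0,1]$, and

$$P_xy^t=P_xy^0-\sum_{u\in\mathrm{pre}(t)}P_xf_u. \tag{2}$$

Scouts are used to estimate the first term, and donors to estimate the others.

### 3.1 Collecting Data

Each $x$ has a *width* $b(x)$. At the start of a phase, all widths are reset to $1$ and all stored data are discarded.

A *pool* of width $b$ has $n=L\sigma/b$ slots, each holding at most one outcome. It also has a hidden sum $G$, initially zero, a visit counter of scale $n$, and a counter of scale $\sigma$ called its *meter*. Each $x$ has an *open* pool of width $b(x)/2$, unless that pool would have more than $T$ slots. If $b(x)<1$, it also has an *active* pool of width $b(x)$.

Step $h$ of an episode is *live* if $\sum_{i<h}\big(b(x_i)+\zeta_i^2/L^2\big)<1$. Liveness is known before the outcome of step $h$, and every episode satisfies

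$$\sum_{h\text{ live}}b(x_h)\le2,\qquad\sum_{h\text{ live}}\zeta_h^2\le L^2+1. \tag{3}$$

**Algorithm 1: update of the open pool at $x$, after each round.**

1. If the scout made a live visit to $x$, feed $1$ to the visit counter and add $\zeta+2\kappa\zeta^2$ to $G$. Otherwise feed $0$.
2. If the donor made a live visit to $x$, *enroll* her in the pool. Draw a uniform slot, and store her outcome there if the slot is empty.
3. If the visit counter's estimate is at least $M=L^5n$, *close* the pool. Release $\hat G=G+N(0,\sigma^2)$ and set
$$R=V^0_h(s)+\frac{\hat G+L\sigma}{(1+L^{-3})M}.$$
Make this the active pool, halve $b(x)$, and open the next pool.

### 3.2 Querying a Pool

**Algorithm 2: $\mathrm{Ask}(\varphi,\tau)$, on an active pool of width $b$.** Let $z(\omega)=b\varphi(\omega)/\tau$.

1. Charge $z(\omega)^2$ to every enrolled donor, where $\omega$ is her outcome at $x$, whether or not it was stored. A donor *retires* once her total charge over all pools exceeds $L^{11}$.
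2. Set $z_k=z(\omega_k)$ if slot $k$ holds the outcome $\omega_k$ of an unretired donor. Otherwise set $z_k=0$.
3. Feed $\sum_kz_k^2$ to the meter. If its estimate exceeds $3L^{11}\sigma$, *halt*: release nothing more, and repeat the last policy until the run ends.
4. Release $Y=\sum_kz_k+N(0,\sigma^2)$ and return $\tau Y/(L\sigma)$.

An answer is *accurate* if it is within $\tau$ of $P_x\varphi$. The next procedure estimates $P_xf$ at finer and finer tolerances. It stops early when $f$ is too dispersed.

**Algorithm 3: $\mathrm{Estimate}(f,e_{\min})$.** Start with $c=0$ and $e=1$. While $e>e_{\min}$:

1. If $\mathrm{Ask}\big((\sqrt f-\sqrt c)^2,e\big)>L^4e$, leave the loop.
2. Set $e\leftarrow e/2$, and then $\hat c\leftarrow c+\mathrm{Ask}(f-c,e/4)$.
3. Set $c\leftarrow\min\{\hat c,1\}$ if $\hat c>e/2$, and $c\leftarrow0$ otherwise.

Return $(c,e)$.

### 3.3 Planning

**Algorithm 4: planning at the start of round $t$.** For $h=H,\dots,1$ and each $x$ at step $h$, set $Q^t(x)=Q^{t-1}(x)$ if $b(x)=1$. Otherwise use the active pool as follows, with $e_0=b(x)$.

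1. Go through $u\in\mathrm{pre}(t)$ in increasing order. If this pool has not yet estimated $f_u$, store $(c_u,e_u)=\mathrm{Estimate}(f_u,e_{u^-})$.
2. Set
$$\tilde Q^t(x)=R-\sum_{u\in\mathrm{pre}(t)}(c_u-e_u),\qquad Q^t(x)=\min\big\{Q^{t-1}(x),\max\{\tilde Q^t(x),0\}\big\}.$$

The final policy is that of a uniformly random episode. The number of arithmetic operations is polynomial in $d$, $T$ and $L$.

## 4 Privacy Analysis of `PTRACK`

**Theorem 2.** `PTRACK` is $(\varepsilon,\delta)$-billboard-private, and hence $(\varepsilon,\delta)$-JDP.

*Proof.* Call the sequence of all Gaussian releases the *transcript*. It determines the policies, widths, pools and queries. Given the transcript, each user's trajectory, enrollments, charges and retirement depend only on her own tree.

Fix a user sequence $U$ and a user $i$. Let $\mathbb P_U$ be the law of the run. Let $\mathbb Q$ be the law when the agent treats user $i$ as having no live steps. We apply Lemma 1 with $W$ the collection of all slot choices, drawn in advance.

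If $i$ is a scout, she affects only visit counters and the sums $G$. By (3),

$$\Xi\le\sum_{h\text{ live}}\Big(\frac{b(x_h)^2}{L\sigma^2}+\frac{9\zeta_h^2}{\sigma^2}\Big)\le\frac{20L^2}{\sigma^2}.$$

Now let $i$ be a donor. By (3), the pools $p$ in which she would be enrolled have total width $\sum_pb_p\le1$. In pool $p$ she can change only the content of her slot $J_p$, where she may displace another donor.

Let $O_p$ be the sum of her charges in $p$ from the queries that leave her unretired. Let $C_p(k)$ be the sum of $z_k^2$ over the queries to $p$, in the run without her. The retirement rule gives $\sum_pO_p\le L^{11}$ and $C_p(k)\le L^{11}$. Put $B=\sum_p\big(O_p+C_p(J_p)\big)$. The releases $Y$ contribute at most $2B/\sigma^2$ to $\Xi$, and the meters contribute at most $LB^2/\sigma^2$.

We bound $B$ under $\mathbb Q$. Outside a rare event, all meters have error at most $L\sigma$. Then every pool, except possibly one that causes a halt, satisfies

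$$\frac1{n_p}\sum_kC_p(k)\le\frac{4L^{11}\sigma}{n_p}=4L^{10}b_p .$$

Under $\mathbb Q$, the slots $J_p$ remain independent and uniform given the transcript and the other donors' slots. Apply (1) to $C_p(J_p)/L^{11}$ with $\lambda=1/2$, and bound the exceptional pool separately. Outside a rare event,

$$B\le2L^{11}+6L^{10}+2L^{12}\le3L^{12}.$$

In both cases, $\Xi\le10L^{25}/\sigma^2\le\kappa^2/L^4$ outside an event that is rare under $\mathbb Q$. Lemma 1 gives a negligible $\gamma$, independent of $U$, such that

$$\mathbb P_U(F)\le e^{\varepsilon/2}(\mathbb Q(F)+\gamma),\qquad\mathbb Q(F)\le e^{\varepsilon/2}(\mathbb P_U(F)+\gamma). \tag{4}$$

The law $\mathbb Q$ is the same for $i$-neighbors, so chaining these inequalities proves the theorem. ∎

## 5 PAC and Regret Analysis of `PTRACK`

The following two theorems use the original scale, with rewards in $[0,1]$.

**Theorem 3 (PAC guarantee).** Let $\alpha\in(0,H]$ and $\kappa=\min\{\varepsilon,\alpha/(60H)\}$. With probability at least $1-\beta$, the number of $\alpha$-suboptimal episodes of `PTRACK` is

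$$O\left(\Big(\frac{SAH^3}{\alpha^2}+\frac{SAH^2}{\alpha\varepsilon}\Big)L^{25}\right).$$

**Theorem 4 (Regret bound).** Let $\kappa=\min\{\varepsilon,\sqrt{SAH/T}\}$. With probability at least $1-\beta$,

$$\mathrm{Regret}(T)=O\left(\Big(\sqrt{SAH^3T}+\frac{SAH^2}{\varepsilon}\Big)L^{25}\right).$$

Both follow from one inequality, proved in Appendix B.

**Proposition 5.** With rewards divided by $H$, with probability at least $1-\beta$,

$$\sum_{i=1}^T\big(\rho^*-\rho^{\pi_i}-30\kappa\big)_+\le dL^{25}/\kappa .$$

For Theorem 3, each $\alpha$-suboptimal episode adds at least $\alpha/(2H)$ to the left side. For Theorem 4, the regret is at most $H(30\kappa T+dL^{25}/\kappa)$.

**Proof sketch.** Algorithm 3 tolerates an error of about $b+\mathrm{Hel}_x(f_u)/L^4$, and later blocks inherit the tolerance of earlier ones.

This error costs little regret. Along any policy, the dispersions of a fixed increment $V^{u^-}-V^u$ telescope through an entropy. Their sum over all $H$ steps is about $L$ times the amount by which the reference overestimates that policy (Lemma 14). After division by $L^4$, this term can be absorbed.

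The same error saves privacy. Over the lifetime of a pool, the expected charge of one outcome is at most $L^{10}b$, however often the values change (Lemma 9). The widths of a donor's pools sum to at most one, so her total charge is polylogarithmic.

Finally, the small charges mean that a pool's answers reveal very little about its sample. They therefore remain accurate for the true MDP, although the queries are adaptive (Lemma 11). Scouts decide when pools close, so a donor's later steps cannot leak her earlier outcomes through that timing.

## 6 Lower Bounds

Let $S\ge4$, $A\ge2$ and $H\ge4$. Set $A'=A$ for billboard-private agents and $A'=1$ for general JDP agents, and assume $\delta\le\varepsilon/A'$.

**Theorem 6 (PAC lower bound).** Let $\alpha\le H/32$. For every such agent there is an MDP on which, with probability at least $1/16$, the number of $\alpha$-suboptimal episodes is $\Omega\big(\min\{T,SA'H^2/(\alpha\varepsilon)\}\big)$.

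**Theorem 7 (Regret lower bound).** For every such agent there is an MDP with $\mathbb E\,\mathrm{Regret}(T)=\Omega\big(\min\{HT,SA'H^2/\varepsilon\}\big)$.

The non-private terms are necessary by [DMKV21]. That paper assumes $S\ge6$, $S-3=1+A+\dots+A^{k-1}$ and $H\ge3k$ for some integer $k$. It proves expected regret $\Omega(\sqrt{SAH^3T})$ for $T\ge SAH$, and PAC sample complexity $\Omega(SAH^3/\alpha^2)$ for $\alpha\le H/24$ and $\beta\le1/16$. Our statements of minimax optimality refer to these conditions.

*Proof of Theorems 6 and 7.* The MDP has a waiting state, $S-3$ decision states, and absorbing states $+$ and $-$. A *context* is a pair $(s,h)$ with $s$ a decision state and $2\le h\le\lfloor H/2\rfloor+1$. There are $N\ge SH/12$ contexts.

Each episode starts in the waiting state, whose transitions ignore the action. They are chosen so that each context is entered with probability $p/N$, where $p\in(0,1]$. With probability $1-p$ the user keeps waiting. In each context, one secret action leads to $+$ and all others lead to $-$. Each step in $+$ pays $1$, and nothing else pays. A wrong action therefore loses at least $H/4$. We draw the secret actions independently and uniformly.

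Fix a context $c$, the secrets of the other contexts, and an episode $t$. Let $\mathbb P_a$ be the law when the secret of $c$ is $a$. Let $\mathbb P_0$ be the law when every action at $c$ leads to $-$. Put $E=\{\pi_t(c)=a\}$.

Let $\mathbb P^{(i)}$ draw users $1,\dots,i$ as under $\mathbb P_0$ and the others as under $\mathbb P_a$. Then $\mathbb P^{(0)}(E)=\mathbb P_a(E)$ and $\mathbb P^{(t-1)}(E)=\mathbb P_0(E)$. To compare $\mathbb P^{(i-1)}$ with $\mathbb P^{(i)}$ for $i<t$, condition on all users' contexts. The two user sequences are then $i$-neighbors. They differ only if user $i$ has context $c$, which happens with probability $p/N$, independently of $\pi_i$.

For a billboard-private agent, let $B=\{\pi_i(c)=a\}$. The two laws agree outside $B$, because user $i$ then gives the same responses under both. Applying privacy to $E\cap B$ and using $e^\varepsilon-1\le2\varepsilon$ gives

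$$\mathbb P^{(i-1)}(E)-\mathbb P^{(i)}(E)\le\frac pN\big(2\varepsilon\,\mathbb P_0(\pi_i(c)=a)+\delta\big).$$

For a JDP agent, replace user $t$ by a user with context $c$. This leaves the law of $\pi_t$ unchanged and makes $E$ an event about user $t$'s actions. So the same inequality holds with $1$ in place of $\mathbb P_0(\pi_i(c)=a)$.

Summing over $i$ and averaging over $a$,

$$\frac1A\sum_a\mathbb P_a(\pi_t(c)=a)\le\frac1A+\frac{3\varepsilon p(t-1)}{NA'}.$$

This is at most $3/4$ for $t\le T_0=\min\{T,\lceil NA'/(12\varepsilon p)\rceil\}$. Let $\phi_t$ be the fraction of contexts in which $\pi_t$ is wrong. Then $\mathbb E\phi_t\ge1/4$ for $t\le T_0$, and $\rho^*-\rho^{\pi_t}\ge pH\phi_t/4$.

Taking $p=1$ gives expected regret at least $HT_0/16$.

Taking $p=32\alpha/H$, episode $t\le T_0$ is $\alpha$-suboptimal whenever $\phi_t>1/8$, which has probability at least $1/8$. Hence, with probability at least $1/16$, at least $T_0/16$ episodes are $\alpha$-suboptimal.

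Each conclusion holds on average over the secrets, and therefore for some fixed choice of them. ∎

## 7 Conclusion

Protecting a trajectory of length $H$ requires no polynomial increase in noise over protecting a single action. This yields the optimal PAC and regret bounds for approximate billboard privacy, and for approximate JDP with a bounded number of actions.

We have not determined the optimal power of $H$ under pure JDP, since our accounting uses Gaussian noise in an essential way. The joint dependence on $A$ and $H$ for agents that hide their actions also remains open. Our logarithmic factors are large, and the algorithm is not meant for practical use as stated.

## References

- [AOM17] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML 2017.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
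- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [CZ22] S. R. Chowdhury, X. Zhou. Differentially private regret minimization in episodic Markov decision processes. AAAI 2022.
- [DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
- [DLWB19] C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: towards accountable reinforcement learning. ICML 2019.
- [DMKV21] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT 2021.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [FS18] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT 2018.
- [FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
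- [GPPP21] E. Garcelon, V. Perchet, C. Pike-Burke, M. Pirotta. Local differential privacy for regret minimization in reinforcement learning. NeurIPS 2021.
- [HHR+16] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. SIAM J. Comput., 2016.
- [HZ26] Y. He, X. Zhou. Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049.
- [KPRU14] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.
- [Luu26] C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592.
- [Pin94] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- [QW23] D. Qiao, Y.-X. Wang. Near-optimal differentially private reinforcement learning. AISTATS 2023.
- [Ric26] H. Richard. Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.
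- [SWW+18] A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS 2018.
- [VBKW20] G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. ICML 2020.
- [ZCLD24] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT 2024.
- [ZZJ20] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS 2020.

## A Gaussian Composition: Proof of Lemma 1

Let $\mathbb P'$ use the mean of $\mathbb P$ at step $q$ if $\sum_{q'\le q}\vartheta_{q'}^2\le\xi$, and the mean of $\mathbb Q$ otherwise. The laws $\mathbb P$ and $\mathbb P'$ agree on $\{\Xi\le\xi\}$. Hence $\mathbb P(E)=\mathbb P'(E)$, and this number bounds their total variation distance.

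We have $\Lambda=d\mathbb P'/d\mathbb Q=\exp\sum_q(\vartheta'_qN_q-\vartheta_q'^2/2)$. Here the $N_q$ are conditionally standard Gaussian under $\mathbb Q$, and the $\vartheta'_q$ are predictable with $\sum_q\vartheta_q'^2\le\xi$. Thus

$$\mathbb E_{\mathbb Q}\Lambda^k\le e^{k(k-1)\xi/2}\qquad\text{for }k\notin(0,1).$$

Taking $k=2$, Cauchy–Schwarz gives $\mathbb P'(E)\le\sqrt{e\,\mathbb Q(E)}$, which is negligible. Markov's inequality with $k=1+\sqrt{2L/\xi}$ gives $\mathbb P'(\Lambda>e^\eta)\le e^{-L}$. With $k=-\sqrt{2L/\xi}$ it gives $\mathbb Q(\Lambda<e^{-\eta})\le e^{-L}$. The lemma follows with $\gamma=e^{-L}+\mathbb P(E)$. ∎

## B PAC and Regret Analysis of `PTRACK`

Rewards are divided by $H$ throughout this appendix.

### B.1 The Cost of Tracking

The two lemmas of this subsection are deterministic. Fix a pool of width $b$ at $x$, and omit the subscript $x$.

**Lemma 8.** Suppose all answers in a call $\mathrm{Estimate}(f,e_{\min})$ are accurate, and let $\Delta=Pf$. Then $|c-\Delta|\le\min\{e,\Delta\}$ at the start of each iteration and on return. The returned $e$ satisfies

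$$\max\Big\{e_{\min},\frac{\mathrm{Hel}(f)}{5L^4}\Big\}\le e\le\max\Big\{e_{\min},\frac{4\,\mathrm{Hel}(f)}{L^4}\Big\}.$$

*Proof.* The invariant holds initially. After step 2 we have $|\hat c-\Delta|\le e/4$. If $\hat c>e/2$, then $\Delta>e/4\ge|c-\Delta|$. Otherwise $c=0$ and $\Delta\le3e/4$. So the invariant persists.

Let $\chi=P(\sqrt f-\sqrt c)^2$. Since $(\sqrt c-\sqrt\Delta)^2\le|c-\Delta|\le e$,

$$\chi\le2\,\mathrm{Hel}(f)+2e,\qquad\mathrm{Hel}(f)\le2\chi+2e.$$

If the loop is left in step 1, then $\chi>(L^4-1)e$, so $\mathrm{Hel}(f)\ge L^4e/4$. Otherwise the returned $e$ equals $e_{\min}$, which is always a power of two. This proves the upper bound, and also $e\ge e_{\min}$.

If the returned $e$ is below $1$, then step 1 was passed at tolerance $2e$. So $\mathrm{Hel}(f)\le(2L^4+4)\cdot2e\le5L^4e$. If $e=1$, use $\mathrm{Hel}(f)\le1$. ∎

**Lemma 9 (Tracking).** Let $\mathbf z(\omega)$ be the vector of values $z(\omega)$ over the pool's queries, up to and including the first one that is answered inaccurately, if any. Then

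$$\|\mathbf z(\omega)\|^2\le L^2\ \text{ for all }\omega,\qquad P\|\mathbf z\|^2\le L^{10}b .$$

*Proof.* If a call meets an inaccurate answer or a halt, complete it from that point with exact answers, and ignore later calls. This only extends $\mathbf z$. So assume that all calls are complete and accurate.

Let $\mathcal U$ be the set of indices that the pool estimates, and let $\Delta_u=Pf_u$. For $u\in\mathcal U$ we have $\mathrm{pre}(u)\subseteq\mathcal U$, and tolerances are nondecreasing along $\mathrm{pre}(u)$. Lemma 8 therefore gives

$$e_u\ge b,\qquad\mathrm{Hel}(f_v)\le5L^4e_u\quad\text{for all }v\in\mathrm{pre}(u). \tag{5}$$

The values decrease within $[0,1]$, and blocks of equal length are disjoint. So $\sum_uf_u(\omega)\le L$ and $\sum_u\Delta_u\le L$.

*Step 1: reduction to variances.* We have $(\sqrt f-\sqrt c)^2\le|f-c|$. So an iteration that starts at $(c,e)$ adds at most $65b^2(f_u-c)^2/e^2$ to $\|\mathbf z\|^2$. Within one call, $e$ runs over distinct powers of two, all at least $e_u$.

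Since $(f_u-c)^2\le f_u+c\le f_u+2\Delta_u$, we get $\|\mathbf z(\omega)\|^2=O(L)$. This proves the first claim. Since $P(f_u-c)^2\le\mathrm{Var}(f_u)+e\Delta_u$, we also get

$$P\|\mathbf z\|^2\le130\,b\sum_{u\in\mathcal U}\Big(\frac{\mathrm{Var}(f_u)}{e_u}+\Delta_u\Big).$$

It remains to show that $\sum_u\mathrm{Var}(f_u)/e_u=O(L^9)$.

*Step 2: small jumps.* Split $P(f_u-\Delta_u)^2$ according to the size of $f_u$.

- On $\{f_u\le8\Delta_u\}$ we have $(\sqrt{f_u}+\sqrt{\Delta_u})^2\le15\Delta_u$. This part is at most $15\Delta_u\mathrm{Hel}(f_u)\le75L^4\Delta_ue_u$.
- The part on $\{8\Delta_u<f_u\le b\}$ is at most $b\Delta_u\le\Delta_ue_u$.
- Elsewhere, $f_u\in(\theta,2\theta]$ for some $\theta\in\{b,2b,\dots,1/2\}$ with $\Delta_u\le\theta/4$. The part for this $\theta$ is at most $4\theta^2P(f_u>\theta)$.

The first two parts contribute $O(L^5)$ to the sum. For the third, fix $\theta$ and a block length $\ell$; there are at most $L^2$ such pairs. Let $\mathcal U'$ consist of those $u\in\mathcal U$ with block length $\ell$ and $\Delta_u\le\theta/4$. Put $p_u=P(f_u>\theta)$. It suffices to prove

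$$\sum_{u\in\mathcal U'}\theta^2p_u/e_u=O(L^7). \tag{6}$$

*Step 3: large jumps.* Let $t^*=\max\mathcal U$. Call a dyadic interval $(i,i']\subseteq(0,t^*]$ *calm* if $P(y^i-y^{i'})\le\theta/4$. Each block from $\mathcal U'$ lies in a unique maximal calm interval.

The parent of a maximal calm interval either extends past $t^*$ or has mean decrease above $\theta/4$. At each length there is at most one parent of the first kind, and there are at most $4/\theta$ of the second. So there are at most $10L/\theta$ maximal calm intervals.

Fix one of them, $I$, and let $\mathcal U'_I$ be the indices in $\mathcal U'$ whose blocks lie in $I$. Take $u\in\mathcal U'_I$. Every block from $\mathrm{pre}(u)$ that meets $I$ lies inside $I$. Otherwise it would strictly contain $I$, and hence the block of $u$, which is impossible in a tiling. These blocks are therefore calm. They have length at least $\ell$, so each block of an index $u'\le u$ in $\mathcal U'_I$ lies inside one of them.

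For such a calm block, with index $v$, we have $\Delta_v\le f_v/4$ on $\{f_v>\theta\}$. Hence

$$4\,\mathrm{Hel}(f_v)\ge P\big[f_v\mathbf 1\{f_v>\theta\}\big]\ge\theta\sum_{u'}p_{u'},$$

where the sum runs over the $u'\in\mathcal U'_I$ whose blocks lie in the block of $v$. The last inequality uses $f_v\ge\sum_{u'}f_{u'}$. Summing over $v$ and using (5),

$$m_u:=\theta\sum_{u'\in\mathcal U'_I,\ u'\le u}p_{u'}\le20L^5e_u .$$

Thus $e_u\ge(b+m_u)/(21L^5)$. The sequence $m_u$ has increments $\theta p_u\le\Delta_u$, so it stays below $1$. As $1/b\le T$,

$$\sum_{u\in\mathcal U'_I}\frac{\theta p_u}{e_u}\le21L^5\int_0^1\frac{dm}{b+m}\le21L^6 .$$

Multiplying by $\theta$ and summing over the at most $10L/\theta$ intervals proves (6). ∎

### B.2 Error Bounds

For a pool at $x$, let $w$ be the sum, over the rounds in which it has been open so far, of the probability that the round's policy makes a live visit to $x$.

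**Lemma 10.** Outside a rare event, every pool satisfies $w\le(1+L^{-3})M$ at all times. When it closes, $w\ge(1-L^{-3})M$ and all its slots are filled.

*Proof.* By (1) with $\lambda=L^{-4}$, the numbers of live scout visits and of live donor visits are both within $w/L^4+L^5$ of $w$. The visit counter has error at most $Ln=M/L^4$. So the scout count never exceeds $(1+L^{-4})M+1$, and at closing it is at least $(1-L^{-4})M$. Since $M\ge L^{21}$, the bounds on $w$ follow.

At closing, at least $Ln$ donors have therefore been enrolled. The first $Ln$ enrolled donors miss a given slot with probability at most $e^{-L}$. ∎

**Lemma 11.** Outside a rare event, every answer is accurate and the algorithm does not halt.

*Proof.* *Step 1: an ideal run.* Consider a version of the algorithm without donors, retirement or meters. In it, every possible pool is filled in advance with its own independent sample $\omega_1,\dots,\omega_n$ from $P_x$. Let $\mathbb P$ be its law.

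Fix a pool. Let $\mathbb Q$ be the law obtained when this pool alone releases $nP_xz+N(0,\sigma^2)$ in step 4 of Algorithm 2. We apply Lemma 1, with $W$ consisting of the scouts' trees and all samples. Writing $\mathbf z$ for the vector of all queries to this pool,

$$\Xi=\sigma^{-2}\Big\|\sum_k\big(\mathbf z(\omega_k)-P_x\mathbf z\big)\Big\|^2 .$$

Under $\mathbb Q$, each answer is $P_x\varphi+N(0,\tau^2/L^2)$. So, outside a rare event, all the pool's answers are accurate and Lemma 9 applies to $\mathbf z$. Moreover, under $\mathbb Q$ the pool's sample is independent of the transcript.

Given such a transcript, the summands above are independent and centered. They have norm at most $K=2L$ and total second moment at most $v=nL^{10}b=L^{11}\sigma$. Bernstein's inequality in Hilbert space [Pin94] bounds the probability that their sum has norm above $\sigma$ by

$$2\exp\Big(-\frac{\sigma^2}{2(v+K\sigma/3)}\Big)\le2e^{-L}.$$

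Also, (1) applied to $\|\mathbf z(\omega_k)\|^2/L^2$ with $\lambda=1/2$ gives $\sum_k\|\mathbf z(\omega_k)\|^2\le2L^{11}\sigma$ outside a rare event.

Let $E$ be the event that $\Xi>1$, or that one of the pool's answers is inaccurate, or that this last bound fails. It is rare under $\mathbb Q$, and hence under $\mathbb P$. A union bound covers all pools.

*Step 2: retirement.* In the real run, let $F_i$ be the event that donor $i$ retires before any inaccurate answer has been given. It is determined by her tree and the transcript.

Consider the law from Section 4 that ignores her. Under it, her tree is independent of the transcript, so given the transcript she follows an ordinary MDP trajectory. By Lemma 9, her relevant charge in a pool $p$ is at most $L^2$. Its mean, given her earlier steps, is at most $L^{10}b_p$.

Since $\sum_pb_p\le1$, inequality (1) bounds her total by $\frac32L^{10}+2L^3<L^{11}$ outside a rare event. Applying (4) to each user sequence and averaging shows that $F_i$ is rare in the real run too.

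*Step 3: coupling.* Generate the real run from the scouts, noise and samples of the ideal run. When a donor makes a live visit to an open pool, draw her slot first. If it is empty, use the corresponding sample entry as her outcome. Draw all her other outcomes afresh. This gives the correct law, because an entry is never examined before it is assigned.

Apart from the meters, the two runs make the same releases until a pool closes with an empty slot, a donor retires, or the algorithm halts. Exclude the rare events above, and consider the first such occurrence. All earlier answers are ideal, and hence accurate. It is not an empty slot, by Lemma 10. It is not a retirement, by Step 2. It is not a halt, since the meter's input then totals at most $2L^{11}\sigma$ and its error is at most $L\sigma$. So the runs coincide. ∎

Define the *gap* $g^t(x)=V^t_h(s)-P_xy^t$.

**Lemma 12.** Outside a rare event, every closed pool of width $b$ at an $x$ with $g^0(x)\ge0$ satisfies

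$$0\le R-P_xy^0\le2g^0(x)/L^3+4\kappa P_x\zeta^2+b .$$

*Proof.* Write $g=g^0(x)=-P_x\zeta$ and $v=P_x\zeta^2$. Apply (1) to the scouts' live visits, first with $\lambda=\kappa$ and then with $\lambda=1/2$:

$$\Big|\sum\zeta+wg\Big|\le\kappa wv+L/\kappa,\qquad\Big|\sum\zeta^2-wv\Big|\le wv/2+2L .$$

Hence $-5L/\kappa\le G+wg\le4\kappa wv+5L/\kappa$. Outside a rare event, both $5L/\kappa$ and $|\hat G-G|$ are at most $L\sigma/2$. So

$$-wg\le\hat G+L\sigma\le-wg+4\kappa wv+2L\sigma .$$

Divide by $M^+=(1+L^{-3})M$ and add $g$, so that the middle term becomes $R-P_xy^0$. The claim follows from $1-2L^{-3}\le w/M^+\le1$, which is Lemma 10, and from $2L\sigma/M\le b$. ∎

From now on we assume the conclusions of Lemmas 10–12. They hold together with probability at least $1-\beta$.

### B.3 $Q$-optimism

**Lemma 13.** In every phase, $Q^t(x)\ge P_xy^t$ for all $x$ and all $t\ge0$. In particular, $g^t\ge0$.

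*Proof.* The claim holds for the initial function, and each phase inherits it for $Q^0$. Suppose it holds up to $t-1$. Then $Q^{t-1}(x)\ge P_xy^{t-1}\ge P_xy^t$. If $b(x)<1$, then (2) and Lemmas 8 and 12 give

$$0\le\tilde Q^t(x)-P_xy^t\le(R-P_xy^0)+2\sum_{u\in\mathrm{pre}(t)}e_u. \tag{7}$$

So the claim holds for $Q^t$. ∎

Let $\bar\rho^{\,t}=p_0^\top V_1^t$. For every policy $\pi$, telescoping gives

$$\bar\rho^{\,t}-\rho^\pi=\mathbb E_\pi\sum_hg^t(x_h). \tag{8}$$

In particular, $\bar\rho^{\,t}\ge\rho^*$.

### B.4 Optimality Gap

**Lemma 14 (Total dispersion).** For every policy $\pi$ and every index $u$ in the phase,

$$\mathbb E_\pi\sum_h\mathrm{Hel}_{x_h}(f_u)\le2L(\bar\rho^{\,0}-\rho^\pi)+2/T .$$

*Proof.* Let $\iota=1/(HT)$ and $\psi(y)=(y+\iota)\ln(1+y/\iota)$. On $[0,1]$ we have $\psi\ge0$, $\psi(0)=0$ and $0\le\psi'\le L$. For $y,c\in[0,1]$, the inequality $\ln q\ge2(1-q^{-1/2})$ gives

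$$\psi(y)-\psi(c)-\psi'(c)(y-c)\ge\big(\sqrt{y+\iota}-\sqrt{c+\iota}\big)^2\ge\tfrac12\big(\sqrt y-\sqrt c\big)^2-\iota .$$

Put $D_h=V_h^{u^-}-V_h^u\ge0$, so that $f_u(\omega)=D_{h+1}(s')$. Taking $c=P_xD_{h+1}$ and averaging over $y=D_{h+1}(s')$,

$$\mathrm{Hel}_x(f_u)\le2\big[P_x\psi(D_{h+1})-\psi(P_xD_{h+1})\big]+2\iota .$$

Sum along $\pi$ and shift the index in the first term, using $D_{H+1}=0$ and $\psi\ge0$. This gives

$$\mathbb E_\pi\sum_h\mathrm{Hel}_{x_h}(f_u)\le2\,\mathbb E_\pi\sum_h\big[\psi(D_h(s_h))-\psi(P_{x_h}D_{h+1})\big]+2/T .$$

By Lemma 13, $D_h(s)-P_xD_{h+1}=g^{u^-}(x)-g^u(x)\le g^{u^-}(x)$. So each bracket is at most $Lg^{u^-}(x_h)$. Conclude with (8) and $\bar\rho^{\,u^-}\le\bar\rho^{\,0}$. ∎

**Lemma 15 (Total variance).** For every policy $\pi$, we have $\mathbb E_\pi\sum_h\zeta_h^2\le4$ and $\Pr_\pi\big[\sum_h\zeta_h^2\ge L^2/2\big]\le1/(2T)$.

*Proof.* Write $V=V^0_h(s)$ and $V'=V^0_{h+1}(s')$. Lemma 13 gives $P_xV'\le V\le1$, so

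$$P_x(V'-V)^2\le P_xV'^2-V^2+2(V-P_xV').$$

From any starting state and step, the expected sum of the right side telescopes to $2V-V^2\le1$. Since $\zeta^2\le2/H^2+2(V'-V)^2$, the expected remaining sum of $\zeta^2$ is always at most $4$.

Cut the episode whenever the sum of $\zeta^2$ since the last cut reaches $8$. Each piece has sum below $9$. By Markov's inequality, each further cut has conditional probability at most $1/2$. So the tail probability is at most $2^{-\lfloor L^2/18\rfloor}\le1/(2T)$. ∎

Let $\pi^t$ be the policy of round $t$ in phase $j$. Define

$$\Gamma_t=\bar\rho^{\,t}-\rho^{\pi^t},\qquad Z_j=\bar\rho^{\,0}-\rho^*,\qquad\mu_t=\mathbb E_{\pi^t}\sum_{h\text{ live}}b(x_h).$$

By optimism, $\rho^*-\rho^{\pi^t}\le\Gamma_t$.

**Lemma 16.** $\Gamma_t\le5L\mu_t+2/T+20\kappa+Z_j/4$.

*Proof.* Let $x$ be greedy in round $t$, so that $g^t(x)=Q^t(x)-P_xy^t$. If $b(x)<1$, Lemma 8 gives

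$$e_u\le b(x)+4L^{-4}\sum_{v\in\mathrm{pre}(t)}\mathrm{Hel}_x(f_v)\qquad\text{for all }u\in\mathrm{pre}(t).$$

Together with (7) and Lemma 12, this yields

$$g^t(x)\le3Lb(x)+4\kappa P_x\zeta^2+\frac{2g^0(x)}{L^3}+\frac8{L^3}\sum_{v\in\mathrm{pre}(t)}\mathrm{Hel}_x(f_v).$$

The bound also holds when $b(x)=1$, since $g^t\le1$. We use it in (8) for the live steps.

From the first step that is not live, the expected remaining sum of gaps is $V^t_h(s_h)-V_h^{\pi^t}(s_h)\le1$. Such a step exists only if $\sum_{h\text{ live}}b(x_h)\ge1/2$ or $\sum_h\zeta_h^2\ge L^2/2$. This has probability at most $2\mu_t+1/(2T)$.

Applying Lemmas 14 and 15, and (8) for $g^0$, we obtain

$$\Gamma_t\le4L\mu_t+\frac1T+16\kappa+\frac{17}L\big(\bar\rho^{\,0}-\rho^{\pi^t}\big).$$

Finally, $\bar\rho^{\,0}-\rho^{\pi^t}\le Z_j+\Gamma_t$ and $17/L\le1/5$. Rearranging proves the lemma. ∎

### B.5 Proof of Proposition 5

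Fix a phase and an $x$, and consider the rounds in which $b(x)=2b$. By Lemma 10, the probabilities of a live visit to $x$ in these rounds sum to at most $2M=2L^6\sigma/b$. The same bound holds if no pool of width $b$ is opened, since then $T<L\sigma/b$. So these visits add at most $4L^6\sigma$ to $\sum_t\mu_t$.

There are $d$ choices of $x$ and at most $L$ widths. Hence, in each phase,

$$\sum_t(5L\mu_t+2/T)\le K:=21dL^8\sigma .$$

Values only decrease, so $Z_{j+1}\le\Gamma_t$ for every round $t$ of a completed phase $j$. Averaging Lemma 16 over its $2^j$ rounds gives

$$Z_{j+1}\le K2^{-j}+20\kappa+Z_j/4 .$$

Since $Z_0\le1$, induction yields $Z_j\le4K2^{-j}+30\kappa$. Substituting this into Lemma 16,

$$\rho^*-\rho^{\pi^t}-30\kappa\le5L\mu_t+2/T+K2^{-j}.$$

The right side is nonnegative and sums to at most $2K$ in each phase. There are at most $L$ phases and two episodes per round. So the total is at most $4LK=84dL^9\sigma\le dL^{25}/\kappa$. ∎
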